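# On State Dimension and Provable Length Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees of length generalization usually confine the learner to a given architecture, precision or weight norm. We show that, for recurrent models on continuous tokens, a limit on the dimension of the state can replace these restrictions. For a task with a $k$-dimensional state, we allow every learner with a $k$-dimensional state, an arbitrary readout, and a continuous update that ignores leading blank tokens. For broad families of tasks, a small worst-case error $\epsilon$ on short sequences forces such a learner to behave, at every length, like the true system with state perturbations of size $O(\epsilon)$. The training length and all constants depend on the task alone. For minimal linear systems, length $2k+1$ suffices against all nonlinear learners, and this is optimal. For contractive systems satisfying rank conditions, the error is $O(\epsilon)$ uniformly in length. For controllable and observable state tracking on a compact manifold, a finite training length suffices if and only if the fundamental group is finite. Composing rotations of space therefore has this guarantee, while composing rotations of the plane does not. One additional state dimension destroys the guarantee for every task.

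## 1 Introduction

Sequence models are trained on short inputs and then run on long ones. Recurrent architectures, including state space models (SSMs), can process any length with fixed memory. Yet they often fail soon after passing their training length (Buitrago Ruiz and Gu, 2025). We ask which property of a model excludes this failure.

Ahuja and Mansouri (2024) proposed limited capacity as the answer. They proved length and compositional generalization for restricted deep sets, transformers, SSMs and recurrent neural networks (RNNs). In their limited capacity theorems for SSMs and RNNs, the learner has the functional form of the labeling function, the matrices are square and invertible, and one label reveals the whole state. They also observed that an unrestricted class contains models that are right up to the training length and wrong afterwards. Their results between these extremes give a training length that depends on a finite cover of the class. This leaves open which measure of capacity separates success from failure.

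We show that, for recurrent models, the dimension of the state gives an exact threshold. The update may be a network of any depth and size, with any continuous activations and arbitrarily large weights. The labels may be scalars. We call the labeling system the *teacher* and the learned model the *student*. Our contributions are as follows.

**General hypothesis classes**

- We give a condition on the teacher under which a student of the same dimension that fits short sequences is confined to states it visited in training. This bounds its error at every length (Theorem 1).
- The result extends to students of any width whose short-term predictions depend, approximately, on $k$ coordinates of the state.

**Structured labeling functions**

- For teachers that can be steered continuously to every state, the training length is explicit. It is $2k+1$ for minimal linear systems (Theorem 2).
- For contractive teachers, Kalman's rank conditions at one point give generalization on random sequences of length exponential in the training length (Theorem 3). Rank conditions along all test trajectories give generalization at all lengths (Theorem 4).
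- For reversible state tracking we give a necessary and sufficient condition (Theorem 5).
- Generalization can fail if we add one state dimension, drop the condition on blanks, or replace small worst-case error by small expected risk (Theorem 6).

Section 2 discusses related work and Section 3 sets up the problem. Section 4 proves the general theorem, Section 5 applies it, and Section 6 discusses limitations.

## 2 Related Works

**Length generalization.** Zhou et al. (2023) conjectured that transformers generalize on tasks that have a simple program, given sufficiently diverse data. Huang et al. (2025) proved a guarantee for an idealized regularized learner. Chen et al. (2025) and Izzo et al. (2025) obtained quantitative bounds for particular classes. Yang et al. (2026) showed that no computable bound exists for transformers in general. They, and Henry et al. (2026), gave bounds at fixed precision.

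For linear recurrences, Cohen-Karlik et al. (2023) studied extrapolation by gradient descent, and Mohri (2026) gave length-independent bounds under contraction. These guarantees all use the functional form of the student. Buitrago Ruiz and Gu (2025) attribute failures of recurrent models to states left unexplored in training. Theorem 1 gives conditions under which such states cannot be reached.

**Compositional generalization.** Wiedemer et al. (2023) prove generalization to products of marginal supports when the composition function is known. Ahuja and Mansouri (2024) learn that function within fixed architectures. Here the student's rule for composing a state with a token is an arbitrary continuous map.

**Automata and realization theory.** Our closest precursor is the testing method of Vasilevskii (1973) and Chow (1978) for finite automata. It reaches each state, applies one letter, and identifies the result with distinguishing suffixes. If the tested machine has no more states than the specification, the pigeonhole principle shows that there is nowhere else for it to go. We borrow this design. The pigeonhole step fails for continuous states, since $\mathbb R^k$ contains infinitely many disjoint copies of itself.

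For linear students and exact data, the analogue of our bound $2k+1$ belongs to partial realization theory (Tether, 1970). Sussmann (1977) and Hermann and Krener (1977) study smooth nonlinear realizations that agree exactly on inputs of all durations. Nonlinear rank conditions come from that theory, as does the observation that realizations of minimal dimension can differ by a covering. We assume only approximate agreement on short inputs, and no smoothness of the student.

**Topological methods.** Invariance of domain and the Borsuk–Ulam theorem give lower bounds on latent dimension (Wagstaff et al., 2022; Syed et al., 2026; He and Yu, 2026). Kvalheim and Sontag (2024) use topology to separate uniform from average error in autoencoders. We use a tool of the same kind to prove a positive result about models that meet the lower bound.

## 3 Length and Compositional Generalization: Definitions and Framework

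Tokens lie in a closed convex set $\mathcal X\subseteq\mathbb R^n$ with $0$ in its interior. We call $0$ the *blank*. We write $uv$ for concatenation, $|u|$ for length, and $0^j$ for $j$ blanks. For $\tau\in[0,1]$, the sequence $\tau u$ has every token of $u$ multiplied by $\tau$. Manifolds are Hausdorff, second countable and without boundary.

**Teacher.** Labels are generated by

$$h_t=F(h_{t-1},x_t),\qquad y_t=\rho(h_{t-1},x_t)\in\mathbb R^m,$$

where $F$ and $\rho$ are continuous. The state space $M$ is $\mathbb R^k$ or a compact connected Riemannian $k$-manifold, with $k\ge1$ and distance $d$.

Let $a\cdot u$ be the state reached from $a$ on reading $u$, and put $h(u)=h_0\cdot u$. For nonempty $w$, let $f_a(w)$ be the last label produced on reading $w$ from $a$. The labeling function is $f=f_{h_0}$. The teacher is *$(\lambda,\beta)$-Lipschitz* if $F(\cdot,x)$ is $\lambda$-Lipschitz and $\rho(\cdot,x)$ is $\beta$-Lipschitz for every $x$.

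We assume $F(h_0,0)=h_0$. More generally, we fix a finite set $\mathcal E$ of *resets*, which are nonempty sequences $e$ with $h(e)=h_0$. It always contains the blank. Outside Section 5.3, one can take $\mathcal E=\{0\}$.

**Students.** A student has a topological state space $Z$, an initial state $z_0$, a continuous update $G:Z\times\mathcal X\to Z$, and an arbitrary readout $\omega:Z\times\mathcal X\to\mathbb R^m$. We define $z\cdot u$, $z(u)$, $g_z(w)$ and $g=g_{z_0}$ as for the teacher.

**Assumption 1 (the class $\mathcal H_k$).** The space $Z$ is a subset of a $k$-manifold, and $z(e)=z_0$ for every $e\in\mathcal E$.

For $\mathcal E=\{0\}$, the second condition is the single equation $G(z_0,0)=z_0$. On $\mathbb R^k$ it can be enforced by adding a constant to $G$. We also treat a larger class.

**Assumption 2 (the class $\mathcal H_k^\eta$, for training length $T$).** We have $z(e)=z_0$ for every $e\in\mathcal E$. There is a continuous map $q$ from $Z$ to a $k$-manifold $Q$, whose nonempty fibers are path connected, such that

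$$q(z)=q(z')\ \Longrightarrow\ \|g_z(w)-g_{z'}(w)\|\le\eta\qquad\text{for }1\le|w|\le T.\tag{1}$$

Taking $q$ to be the inclusion shows that $\mathcal H_k\subseteq\mathcal H_k^0$. The fibers are path connected whenever $Z$ is convex and $q$ is linear. For example, an RNN $z_t=\tanh(\Lambda z_{t-1}+Bx_t)$ of any width, with output a function of $z_t$, satisfies (1) with $\eta=0$ if $\Lambda$ has rank at most $k$. Condition (1) involves no labels and only $T$ steps of the dynamics.

**Learning via worst-case error.** Let $\mathcal D_T$ be the set of nonempty sequences of length at most $T$. A student *$\epsilon$-fits* $\mathcal D\subseteq\mathcal D_T$ if $\|g(u)-f(u)\|\le\epsilon$ for all $u\in\mathcal D$.

A student with continuous readout and zero expected $\ell_2$ risk $0$-fits the support of the training distribution. The case $\epsilon=0$ therefore covers realizable risk minimization, the setting of Ahuja and Mansouri (2024). In their terminology, zero error on longer sequences is *length generalization*. Zero error on the product of the token supports is *compositional generalization*. Our bounds are pointwise, so they address both.

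> When does fitting short sequences force every student of a given state dimension to be right on long ones?

*Illustrative example.* Let $\mathcal X=\mathbb R$ and $y_t=x_1+\dots+x_t$. Suppose a student in $\mathcal H_1$ with a real state is exact up to length three. Let $\sigma(a)$ be its state after the single token $a$. Appending a blank must return $a$, so $\sigma$ is injective and hence monotone.

Now follow the state after the two tokens $(\tau a,\tau b)$ as $\tau$ goes from $0$ to $1$. It starts at $\sigma(0)$. It cannot cross $\sigma(\pm r)$ for $r>|a+b|$, since appending a blank there would give the wrong label. So it ends at some $\sigma(c)$, and appending a blank shows that $c=a+b$. Thus $G(\sigma(a),b)=\sigma(a+b)$, and the student is exact at every length.

## 4 General Hypothesis Classes

We first replace the intermediate value theorem in the example. A *ball* is a closed metric ball in $M$. On a compact $M$ we use only radii so small that the exponential map identifies the ball with a Euclidean ball, changing distances by a factor of at most two.

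**Lemma 1.** *Let $\mathcal B$ be a ball with center $c$ and radius $r$, and let $Q$ be a $k$-manifold. Let $\sigma:\mathcal B\to Q$ be continuous, and suppose that $\sigma(a)=\sigma(b)$ implies $d(a,b)<r/4$. Then $\sigma(c)\notin\sigma(\partial\mathcal B)$. The path component of $\sigma(c)$ in $Q\setminus\sigma(\partial\mathcal B)$ is open in $Q$ and contained in $\sigma(\mathcal B)$.*

This is a form of invariance of domain for maps with small fibers, an idea going back to Borsuk (1933). The proof is in Appendix A.

The next assumption concerns only the teacher and the training set. Informally, it says that a short sequence, once extended, can be deformed back to a standard short sequence while the teacher's state stays in one ball. We use the following terms.

- Fix a set $\mathcal P$ of nonempty sequences, called *phrases*. A *test sequence* is a nonempty prefix of a concatenation of phrases. Except in Theorem 3, phrases are single tokens.
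- A *chart* is a continuous map $s$ from a ball to sequences of a fixed length, with $h(s(a))=a$.
- A *move* either deforms a sequence continuously at fixed length, or inserts or deletes a reset at its front.

**Assumption 3.** There are a margin $\kappa>0$, a set $\mathcal S$ of sequences, and a possibly infinite family of charts $s_i:\mathcal B_i\to\mathcal S$, with centers $c_i$ and radii $r_i>4\kappa$, as follows. Put $\mathcal B_i^-=\{a:d(a,c_i)<r_i-\kappa\}$. Call $v$ *attached to chart $i$* if finitely many moves turn $v$ into $s_i(c_i)$, with every sequence along the way, including $v$, lying in $\mathcal S$ and having teacher state in $\mathcal B_i^-$.

1. The empty sequence is attached to some chart. So is $s_i(a)p$, for every $i$, $a\in\mathcal B_i$ and $p\in\mathcal P$.
2. There is a finite nonempty set $W$ of nonempty sequences, called *probes*, such that the training set $\mathcal D\subseteq\mathcal D_T$ contains every nonempty prefix of $uw$ for $u\in\mathcal S$ and $w\in W$.

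**Theorem 1.** *Suppose Assumption 3 holds and a student in $\mathcal H_k^\eta$ $\epsilon$-fits $\mathcal D$. Let $0\le\delta\le\kappa$ be such that, for $a,b$ in a common ball $\mathcal B_i$,*

$$\max_{w\in W}\|f_a(w)-f_b(w)\|\le2(\epsilon+\eta)\ \Longrightarrow\ d(a,b)\le\delta.\tag{2}$$

*Then $q(Z)$ has nonempty interior in $Q$. For any phrases $p_1,p_2,\dots$ there are charts $i_j$ and points $a_j\in\mathcal B_{i_j}$, $j\ge0$, such that*

$$q\big(z(p_1\cdots p_j)\big)=q\big(z(s_{i_j}(a_j))\big),\qquad d(a_0,h_0)\le\delta,\qquad d(a_{j+1},a_j\cdot p_{j+1})\le\delta.\tag{3}$$

*For every nonempty prefix $p'$ of a phrase,*

$$\|g(p_1\cdots p_jp')-f_{a_j}(p')\|\le\epsilon+\eta.\tag{4}$$

*In particular, $g=f$ on all test sequences if $\epsilon=\eta=\delta=0$. If the teacher is $(\lambda,\beta)$-Lipschitz, every test sequence satisfies*

$$\|g(x_{\le t})-f(x_{\le t})\|\le\epsilon+\eta+\beta\delta\sum_{i=0}^{t-1}\lambda^i.\tag{5}$$

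**Proof.** Say that a student state $z$ *answers like* $a\in M$ if $\|g_z(w)-f_a(w)\|\le\epsilon+\eta$ for all $w\in W$. We use two facts. The first follows from (1) and the fit, and the second from (2).

(A) If $u\in\mathcal S$ and $q(z)=q(z(u))$, then $z$ answers like $h(u)$.

(B) If $z$ answers like two points of one ball $\mathcal B_i$, their distance is at most $\delta$.

*Each chart encloses a region.* Define $\sigma_i(a)=q(z(s_i(a)))$, a continuous map from $\mathcal B_i$ to $Q$. If $\sigma_i(a)=\sigma_i(b)$, then (A) and (B) give $d(a,b)\le\delta<r_i/4$. Let $U_i$ be the path component of $\sigma_i(c_i)$ in $Q\setminus\sigma_i(\partial\mathcal B_i)$. By Lemma 1, $U_i$ is open and

$$U_i\subseteq\sigma_i(\mathcal B_i).\tag{6}$$

This proves the claim about the interior. We also have a third fact.

(C) If $z$ answers like a point $b\in\mathcal B_i^-$, then $q(z)\notin\sigma_i(\partial\mathcal B_i)$.

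Otherwise, by (A), $z$ would also answer like some $a\in\partial\mathcal B_i$. Since $d(a,b)>\kappa\ge\delta$, this contradicts (B).

*Attached sequences land in that region.* Suppose $v$ is attached to chart $i$. Inserting or deleting a reset does not change the student's state. A deformation $v_\tau$ moves it continuously, and $z(v_\tau)$ answers like $h(v_\tau)\in\mathcal B_i^-$. By (C), the resulting path from $q(z(v))$ to $\sigma_i(c_i)$ avoids $\sigma_i(\partial\mathcal B_i)$. Hence $q(z(v))\in U_i$.

*Induction.* The empty sequence is attached to some chart $i_0$. By (6), $q(z_0)=\sigma_{i_0}(a_0)$ for some $a_0$. The state $z_0$ answers like both $h_0$ and $a_0$, so $d(a_0,h_0)\le\delta$.

Suppose now that $z=z(p_1\cdots p_j)$ satisfies $q(z)=\sigma_{i_j}(a_j)$. Write $u=s_{i_j}(a_j)$, $p=p_{j+1}$ and $b=a_j\cdot p$. The sequence $up$ is attached to some chart $i'$, so $b=h(up)\in\mathcal B_{i'}^-$ and $q(z(up))\in U_{i'}$.

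Choose a path $\zeta_\tau$ from $z(u)$ to $z$ within their common fiber of $q$. For each $w\in W$, condition (1) and the fit give

$$\|g_{\zeta_\tau\cdot p}(w)-f_b(w)\|\le\|g_{\zeta_\tau}(pw)-g_{z(u)}(pw)\|+\|g(upw)-f(upw)\|\le\eta+\epsilon.$$

Thus $\zeta_\tau\cdot p$ answers like $b$ for every $\tau$. By (C), the path $q(\zeta_\tau\cdot p)$ stays in $U_{i'}$. By (6), its endpoint $q(z\cdot p)$ equals $\sigma_{i'}(a_{j+1})$ for some $a_{j+1}\in\mathcal B_{i'}$. The state $z\cdot p$ answers like both $a_{j+1}$ and $b$, so $d(a_{j+1},b)\le\delta$. This proves (3) with $i_{j+1}=i'$.

*Predictions.* The sequence $s_{i_j}(a_j)p'$ lies in $\mathcal D$ and has label $f_{a_j}(p')$. Together with (1) and (3), this gives (4). By (3), $f_{a_j}(p')$ is the output of the teacher when its state is displaced by at most $\delta$ at certain distinct times in $\{0,\dots,t-1\}$. A displacement at time $t'$ changes the label at time $t$ by at most $\beta\delta\lambda^{t-1-t'}$. Summing gives (5). ∎

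The first relation in (3) is an exact equality even when $\epsilon>0$. For a student in $\mathcal H_k$, it says that the state after an arbitrarily long input is a state that occurred in training. This is why no modulus of continuity of the student enters the bound.

We will usually verify (2) through the inequality

$$\max_{w\in W}\|f_a(w)-f_b(w)\|\ge\gamma\,d(a,b),\qquad\gamma>0.\tag{7}$$

If it holds within each ball, we may take $\delta=2(\epsilon+\eta)/\gamma$ whenever $\epsilon+\eta\le\gamma\kappa/2$.

**The smallest model that fits generalizes.** The learner need not know $k$. Consider a student on a manifold $Q'$ of dimension $k'<k$ that obeys the resets. It belongs to $\mathcal H_k$ through the inclusion $Q'\subset Q'\times\mathbb R^{k-k'}$, whose image has empty interior. By Theorem 1, it cannot reach the required accuracy. Since the teacher itself fits, the least dimension that reaches this accuracy is exactly $k$. This is a simplicity principle in the spirit of Zhou et al. (2023), with dimension in place of program length.

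## 5 Structured Labeling Functions

We now verify Assumption 3 for several families of teachers. The students remain those of Section 3.

### 5.1 State space models, RNNs and deep sets

We begin with unbounded tokens, as in the SSM result of Ahuja and Mansouri (2024).

**Assumption 4.** We have $M=\mathbb R^k$ and $h_0=0$. There is a continuous $s:\mathbb R^k\to\mathcal X^L$ with $h(s(a))=a$ and $s(0)=0^L$. There is a finite set $W$ of probes of length at most $D$ such that $a\mapsto(f_a(w))_{w\in W}$ is injective.

**Theorem 2.** *Under Assumption 4, let $T=L+D+1$. Let $\mathcal D$ consist of the nonempty prefixes of the sequences $s(a)w$ and $s(a)xw$, for $a\in\mathbb R^k$, $x\in\mathcal X$ and $w\in W$.*

*(a) Every student in $\mathcal H_k$ that $0$-fits $\mathcal D$ agrees with $f$ on all sequences. Its state is $z_t=\sigma(h_t)$ for one continuous injective map $\sigma$.*

*(b) Suppose the teacher is $(\lambda,\beta)$-Lipschitz and (7) holds on $\mathbb R^k$. Then every student in $\mathcal H_k^\eta$ that $\epsilon$-fits $\mathcal D$ satisfies (5) on all sequences, with $\delta=2(\epsilon+\eta)/\gamma$.*

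**Proof.** Take $\delta=0$ in (a), and choose any $\kappa>\delta$. The charts are the restrictions of $s$ to the balls about $0$ of integer radius greater than $4\kappa$. Let $\mathcal P=\mathcal X$. Let $\mathcal S$ consist of all $s(a)$, all $s(a)x$, and $0^j$ for $0\le j<L$. Leading blanks affect neither $f$ nor $g$, so adding the prefixes of $0^jw$ to $\mathcal D$ preserves the fit.

As $\tau$ decreases from $1$ to $0$, the sequence $s(\tau a)(\tau x)$ deforms $s(a)x$ to $0^{L+1}$ within $\mathcal S$. Deleting one blank gives $s(0)$. The teacher states along this path form a compact set, so $s(a)x$ is attached to every sufficiently large chart. The empty sequence is attached by inserting blanks. Theorem 1 now applies. In (a), equation (3) gives $z_t=\sigma(h_t)$ with $\sigma(a)=z(s(a))$, and the probes show that $\sigma$ is injective. ∎

The training set consists of finitely many families with at most $k+n$ parameters each, while the conclusion covers all token combinations. Thus (a) gives both length and compositional generalization. Here are examples with $\mathcal X=\mathbb R^n$.

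- **Linear systems.** Let $F(a,x)=\Lambda a+Bx$ and $\rho(a,x)=Ca+Ex$. Assume Kalman's conditions: $[B,\Lambda B,\dots,\Lambda^{k-1}B]$ and the matrix with block rows $C,C\Lambda,\dots,C\Lambda^{k-1}$ both have rank $k$. Take $s$ linear with $L=k$, and $W=\{0^1,\dots,0^k\}$. Both parts apply with $T=2k+1$, for stable or unstable $\Lambda$.
- **Square SSMs and RNNs.** Let $F(a,x)$ be $\Lambda a+Bx$ or $\Lambda\tanh(a)+Bx$, with $\Lambda$ and $B$ invertible. If the label is an injective function of the new state, (a) applies with $T=3$.
- **Deep sets.** The same holds for $F(a,x)=a+\phi(x)$ when $\phi$ has a continuous right inverse sending $0$ to $0$.

**Optimality of the length.** Consider scalar tokens and the models

$$F(a,x)=(x+\theta a_k,a_1,\dots,a_{k-1}),\qquad\rho(a,x)=a_k.$$

For $\theta=0$ this is the delay $y_t=x_{t-k}$, which satisfies Kalman's conditions. The model with $\theta=1$ first differs from it at $t=2k+1$. Hence $2k+1$ cannot be lowered. In the worst case, excluding all nonlinear students takes no more length than excluding the linear ones.

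### 5.2 Contractive recurrences

We next allow bounded tokens and use only infinitesimal conditions for steering and observation.

**Assumption 5.** We have $M=\mathbb R^k$ and $h_0=0$, the set $\mathcal X$ is compact, and the teacher is $(\lambda,\beta)$-Lipschitz with $\lambda<1$.

Fix $R>\max_x\|F(0,x)\|/(1-\lambda)$. The ball $K$ of radius $R$ about $0$ satisfies $F(K\times\mathcal X)\subseteq K$. We do not assume that the student is contractive, or even stable.

**Theorem 3.** *Under Assumption 5, suppose $F$ and $\rho$ are $C^1$ near $(0,0)$ and their linearization there satisfies Kalman's conditions. Let test tokens be i.i.d. from a law whose support contains $0$. There are positive constants $T_0,\epsilon_0,C_0,c_0$, depending only on the teacher and this law, such that the following holds for all $T\ge T_0$ and $t\ge1$. With probability at least $1-te^{-c_0T}$, every student in $\mathcal H_k^\eta$ that $\epsilon$-fits $\mathcal D_T$ with $\epsilon+\eta\le\epsilon_0$ satisfies*

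$$\max_{j\le t}\|g(x_{\le j})-f(x_{\le j})\|\le C_0(\epsilon+\eta).$$

**Proof.** By the first rank condition and the implicit function theorem, there is a chart $s:\mathcal B\to\mathcal X^k$ on a ball of some radius $r$ about $0$, with $s(0)=0^k$. Take $W=\{0^1,\dots,0^k\}$. By the second rank condition, the probe responses have injective derivative at $0$. After reducing $r$, inequality (7) therefore holds on $\mathcal B$. Set $\kappa=r/5$.

By contraction and uniform continuity, there are $\ell\ge1$ and $\nu>0$ such that $\|a\cdot v\|\le r/2$ whenever $a\in K$ and $v$ consists of $\ell$ tokens of norm at most $\nu$. Call such a $v$ a *pause*. The phrases are the sequences of length at most $T-2k$ that end in a pause. Let $\mathcal S$ consist of all sequences of length at most $T-k$.

For a phrase $p$, each scaled sequence $\tau(s(a)p)$ ends in a pause. Its teacher state thus has norm at most $r/2<r-\kappa$. Scaling to zero and deleting blanks attaches $s(a)p$ to the chart. The empty sequence is attached as well. Theorem 1 gives the error bound on all test sequences, with

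$$\epsilon_0=\frac{\gamma\kappa}{2},\qquad C_0=1+\frac{2\beta}{\gamma(1-\lambda)}.\tag{8}$$

Put $N=T-2k-\ell$, and suppose that every block of $N$ consecutive tokens in $x_{\le t}$ contains a pause. We can then cut off phrases until fewer than $N$ tokens remain. The remainder becomes a phrase on appending $\ell$ blanks. So $x_{\le t}$ and its nonempty prefixes are test sequences.

Let $\mu=\mathbb P(\|x_1\|\le\nu)>0$. A union bound shows that some block has no pause with probability at most $t(1-\mu^\ell)^{\lfloor N/\ell\rfloor}$. This is at most $te^{-c_0T}$ for suitable $c_0>0$ and all large $T$. ∎

For a contractive tanh RNN without biases and with a linear readout, the rank conditions hold for almost all weights.

The exponential horizon cannot be improved under these hypotheses. Take uniform tokens in $[-1,1]$, $\rho(a,x)=a$, and $F(a,x)=a/2+\operatorname{clip}(2x)$, with clipping to $[-1,1]$. Training states are at most $2-2^{1-T}$. A run of $T+2$ tokens above $1/2$ produces a state of at least $2-2^{-T}$, where the readout can be altered freely. Such a run occurs within $e^{O(T)}$ steps with high probability.

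Rank conditions along all test trajectories remove the horizon.

**Theorem 4.** *Under Assumption 5, let $F$ and $\rho$ be $C^1$, and let $\mathcal X_0$ be a compact subset of the interior of $\mathcal X$ containing $0$. Suppose there are $\ell$ and a finite set $W$ of probes such that*

- *$u\mapsto a\cdot u$ has Jacobian of rank $k$ at every $u\in\mathcal X_0^\ell$, for every $a\in K$;*
- *$a\mapsto(f_a(w))_{w\in W}$ has Jacobian of rank $k$ at every $a\in K$.*

*Then there are positive $T,\epsilon_0,C_0$ such that every student in $\mathcal H_k^\eta$ that $\epsilon$-fits $\mathcal D_T$ with $\epsilon+\eta\le\epsilon_0$ satisfies*

$$\sup_{t\ge1}\ \sup_{u\in\mathcal X_0^t}\|g(u)-f(u)\|\le C_0(\epsilon+\eta).$$

**Proof.** Fix $(a,u)\in K\times\mathcal X_0^\ell$, and let $J$ be the first Jacobian. Apply the inverse function theorem to $\xi\mapsto a\cdot(u+J^\top\xi)$. It gives a continuous map $b\mapsto u(b)\in\mathcal X^\ell$ on a ball of radius $r$ about $a\cdot u$, with $a\cdot u(b)=b$ and $u(a\cdot u)=u$.

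By compactness, the matrices $JJ^\top$ are uniformly invertible and the derivatives involved are uniformly continuous. We can therefore choose one $r$ for all $(a,u)$. By the second rank condition, after reducing $r$, inequality (7) holds with one $\gamma$ on all balls of radius $r$ centered in $K$.

Set $\kappa=(1-\lambda)r/5$, and choose $L\ge\ell$ with $\lambda^LR\le\kappa$. For each $v\in\mathcal X_0^L$, define a chart $s_v$ on the ball of radius $r$ about $h(v)$ by adjusting the last $\ell$ tokens of $v$ as above. Then $s_v(h(v))=v$. Let $\mathcal P=\mathcal X_0$, and let $\mathcal S$ consist of all sequences of length at most $L+1$. The empty sequence is attached to the chart of $0^L$.

Consider $s_v(a)x$ with $x\in\mathcal X_0$. Write $vx=x'v'$, where $x'$ is one token and $v'\in\mathcal X_0^L$. Contraction gives

$$\|h((\tau x')v')-h(v')\|\le\lambda^LR\le\kappa\qquad(0\le\tau\le1).$$

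First move $a$ along a segment to $h(v)$, which deforms $s_v(a)x$ to $vx$. The teacher state stays within $\lambda r$ of $h(vx)$, and hence within $\lambda r+\kappa<r-\kappa$ of $h(v')$. Then scale $x'$ to zero and delete it. This attaches $s_v(a)x$ to the chart of $v'$. Theorem 1 applies with $T=L+1+\max_{w\in W}|w|$ and the constants (8). ∎

The length $T$ does not depend on $\epsilon$, and there is no truncation term of order $\lambda^T$. An exact fit in $\mathcal H_k$ gives exact generalization.

For an example with scalar tokens and labels, take $F(a,x)=\tanh(\Lambda a+x\mathbf e_1)$ and $\rho(a,x)=a_k$. Let $\Lambda$ be upper Hessenberg with nonzero subdiagonal entries and $\|\Lambda\|<1$. With $\ell=k$ and blank probes, both Jacobians are triangular up to ordering, with nonzero diagonal. The rank conditions persist under small $C^1$ perturbations.

### 5.3 State tracking on compact manifolds

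We turn to teachers that never forget, such as products in a compact group. Here success can be characterized exactly.

**Assumption 6.** Both $M$ and $\mathcal X$ are compact. Each $F(\cdot,x)$ is a homeomorphism, and $F(\cdot,0)$ is the identity. There are $r_0>0$ and $\ell\ge1$ such that, on the pairs with $d(a,b)\le r_0$,

- there is a continuous map $(a,b)\mapsto\xi(a,b)\in\mathcal X^\ell$ with $a\cdot\xi(a,b)=b$ and $\xi(a,a)=0^\ell$;
- inequality (7) holds for some finite set of probes.

Each reset $e$ defines a loop $\tau\mapsto h(\tau e)$ based at $h_0$. Let $\Gamma$ be the subgroup of the fundamental group $\pi_1(M,h_0)$ generated by these loops. It is trivial when $\mathcal E=\{0\}$.

**Theorem 5.** *Under Assumption 6, the following are equivalent.*

*(i) The subgroup $\Gamma$ has finite index in $\pi_1(M,h_0)$.*

*(ii) For some $T$, every student in $\mathcal H_k$ that $0$-fits $\mathcal D_T$ agrees with $f$ on all sequences.*

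*If (i) holds and the teacher is $(\lambda,\beta)$-Lipschitz, there are $T$ and $\epsilon_0>0$ such that (5) holds on all sequences, with $\delta=2(\epsilon+\eta)/\gamma$, for every student in $\mathcal H_k^\eta$ that $\epsilon$-fits $\mathcal D_T$ with $\epsilon+\eta\le\epsilon_0$.*

**Proof.** *Lifting the teacher.* Let $\widetilde M$ be the universal cover, with the lifted metric and a base point $\tilde h_0$ over $h_0$. Since $\widetilde M\times\mathcal X$ is simply connected, $F$ has a unique continuous lift $\widetilde F$ with $\widetilde F(\cdot,0)$ the identity. By uniqueness, it commutes with deck transformations. Write $\tilde h(u)$ for the lifted state.

Identify $\pi_1(M,h_0)$ with the deck group. The path $\tau\mapsto\tilde h(\tau e)$ lifts the loop of a reset $e$. So the corresponding deck transformation $\theta_e$ satisfies

$$\tilde h(e)=\theta_e\tilde h_0,\qquad\tilde h(ev)=\theta_e\tilde h(v).\tag{9}$$

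Let $\tilde a$ lie over $a$, and let $\tilde b$ be within distance $r_0$ of $\tilde a$. Project a minimizing geodesic from $\tilde a$ to $\tilde b$ to a path $b_\tau$ in $M$. Then $\tilde a\cdot\xi(a,b_\tau)$ lifts that path and starts at $\tilde a$, so it ends at $\tilde b$. Consequently,

$$\text{every point within distance }jr_0\text{ of }\tilde h_0\text{ is reached by }j\ell\text{ tokens}.\tag{10}$$

The update $\widetilde F$ descends to $\widehat M=\widetilde M/\Gamma$. This is a $k$-manifold covering $M$, and it is compact exactly when (i) holds.

*(ii) implies (i).* Suppose $\widehat M$ is not compact. Use it as the student's state space, with the descended update and the lifted readout. By (9), this student lies in $\mathcal H_k$. For any $T$, the states reached by at most $T$ tokens form a compact set $K_T$. Add $\operatorname{dist}(z,K_T)\mathbf e_1$ to the readout. The student still $0$-fits $\mathcal D_T$. By (10) it reaches a state outside $K_T$, and there it errs.

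*(i) implies (ii).* Call two sequences *linked* if finitely many moves turn one into the other while the teacher state stays constant. We claim that $v$ and $v'$ are linked whenever $\tilde h(v)$ and $\tilde h(v')$ lie in one $\Gamma$-orbit.

Suppose first that $\tilde h(v)=\tilde h(v')$. Insert leading blanks to make the lengths equal. Put $v_\tau=(1-\tau)v+\tau v'$ and $b=h(v)$. Let $\alpha(\tau)$ be the unique state with $\alpha(\tau)\cdot v_\tau=b$. Its graph is closed and $M$ is compact, so $\alpha$ is a continuous loop at $h_0$.

The map $(\tau,\tau')\mapsto\alpha(\tau)\cdot v_{\tau'}$ on the unit square is constant on the diagonal. Hence the concatenation of the loops $\tau\mapsto\alpha(\tau)\cdot v$ and $\tau'\mapsto h(v_{\tau'})$ is contractible. The second loop is contractible, because its lift $\tilde h(v_{\tau'})$ is closed. So the first is contractible too. Since $a\mapsto a\cdot v$ is a homeomorphism, $\alpha$ is contractible.

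Subdivide a based homotopy to obtain loops $\alpha_0,\dots,\alpha_N$ at $h_0$, with $\alpha_0$ constant, $\alpha_N=\alpha$, and consecutive loops uniformly within $r_0$. Define

$$u_\tau=\xi\big(\alpha_0(\tau),\alpha_1(\tau)\big)\cdots\xi\big(\alpha_{N-1}(\tau),\alpha_N(\tau)\big).$$

Then $h(u_\tau)=\alpha(\tau)$ and $u_0=u_1=0^{N\ell}$. Thus $u_\tau v_\tau$ deforms $0^{N\ell}v$ to $0^{N\ell}v'$ with constant teacher state $b$, and $v,v'$ are linked.

By this case and (10), being linked induces an equivalence relation on $\widetilde M$. By (9), it relates each $\tilde a$ to $\theta_e\tilde a$. Its classes are therefore unions of $\Gamma$-orbits, which proves the claim.

Since $\widehat M$ is compact, (10) gives an $L$ such that every $\Gamma$-orbit meets $\tilde h(\mathcal X^L)$. Choose a small radius $r\le r_0/2$ and set $\kappa=r/5$. For $u\in\mathcal X^L$, define the chart $s_u(a)=u\,\xi(h(u),a)$ on the ball of radius $r$ about $h(u)$. Its value at the center is $u0^\ell$.

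By the claim, each $v\in\mathcal X^{L+\ell+1}$ is linked to some $u0^\ell$. Every sequence sufficiently close to $v$ can first be moved along a segment to $v$, with its state within $r/2$ of $h(v)=h(u)$. Finitely many such neighborhoods cover $\mathcal X^{L+\ell+1}$. Hence there is an $L'$ such that every sequence of length $L+\ell+1$, and in particular every $s_u(a)x$, is attached to a chart through sequences of length at most $L'$. The empty sequence is attached to the chart of $0^L$.

Assumption 3 thus holds with $\mathcal P=\mathcal X$, with $\mathcal S$ the sequences of length at most $L'$, and with $T=L'+\max_{w\in W}|w|$. Inequality (7) holds in each ball. Theorem 1 gives (ii), and gives the error bound with $\epsilon_0=\gamma\kappa/2$. ∎

**Rotations.** Let $M=SO(N)$, let $\mathcal X$ be a ball about $0$ in the skew-symmetric matrices, and take

$$F(a,x)=a\exp(x),\qquad\rho(a,x)=\operatorname{tr}(a\exp(x)).$$

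Assumption 6 holds with $\xi(a,b)=\log(a^{-1}b)$. To check (7), note that by analyticity finitely many of the matrices $\exp(x)$ span the linear span of $SO(N)$. That span is closed under transposition, so the trace pairing is nondegenerate on it.

The fundamental group has order two for $N\ge3$ and is infinite for $N=2$. With the blank as the only reset, a finite training length therefore suffices exactly when $N\ge3$. In that case the error grows at most linearly with length, since $\lambda=1$. For $N=2$, a student can store the angle without reducing it modulo $2\pi$ and fail after enough turns.

**Role of hidden-state supervision.** Ahuja and Mansouri (2024) model chain-of-thought data as supervision of all hidden states. At dimension $k$, Theorem 5 shows that finitely many equalities between the student's own states are enough. Indeed, $\pi_1(M,h_0)$ is finitely generated, and by (10) each generator is the loop of some sequence that can serve as a reset. For planar rotations it suffices that one full turn returns the student to its initial state.

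### 5.4 High capacity models and expected risk

We finish by showing that the restrictions on the student are needed.

**Theorem 6.** *Fix any $T\ge1$.*

*(a) For every teacher, some student in $\mathcal H_{k+1}$ $0$-fits $\mathcal D_T$ and has unbounded error on longer sequences.*

*Now let Assumption 5 hold and $\mathcal E=\{0\}$.*

*(b) Some student on $\mathbb R^k$ with $G(z_0,0)\ne z_0$ $0$-fits $\mathcal D_T$ and has error $1$ on every longer sequence.*

*(c) For every training distribution on $\mathcal X^T$ and every $\nu>0$, some student in $\mathcal H_k$ has*

$$\sum_{t\le T}\mathbb E\|g(x_{\le t})-f(x_{\le t})\|^2\le\nu,$$

*and has error $1$ on every longer sequence with $\|x_1\|\ge\nu$.*

*All three students have continuous readouts.*

**Proof.** (a) Let $\chi(x)$ be the minimum of $1$ and the distance from $x$ to the finitely many tokens occurring in resets. On $M\times\mathbb R$, start at $(h_0,0)$ and set

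$$G((a,b),x)=(F(a,x),b+\chi(x)),\qquad\omega((a,b),x)=\rho(a,x)+\max(0,b-T)\mathbf e_1.$$

The student obeys the resets and is exact up to length $T$. Repeating a token with $\chi(x)>0$ makes its error unbounded.

(b) Put $v_j=3Rj\mathbf e_1$. The sets $K+v_j$, $0\le j\le T$, are disjoint. Start at $0$, and for $a\in K$ set

$$G(a+v_j,x)=F(a,x)+v_{\min(j+1,T)},\qquad\omega(a+v_j,x)=\rho(a,x)+\mathbf 1[j=T]\,\mathbf e_1.$$

Extend both maps to bounded continuous maps by Tietze's theorem. The prediction at time $t$ uses $j=\min(t-1,T)$, which gives the claim.

(c) Multiply the update in (b) by $\min\{1,\max(\|z\|/R,\|x\|/\nu')\}$, where $0<\nu'\le\nu$. Now $G(0,0)=0$. Unless the first nonblank token has norm below $\nu'$, the student ignores the leading blanks and then runs as in (b). The probability of the exceptional event tends to zero with $\nu'$. The labels and the readout are bounded independently of $\nu'$, so the risk tends to zero as well. ∎

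Ahuja and Mansouri (2024) suggested that a robust objective might generalize better than expected risk. For the class $\mathcal H_k$, Theorems 4 and 6(c) give such a separation. Small worst-case error controls all lengths, while no positive tolerance on the expected risk does. Taking the maximum of the risks over training lengths does not help, since each is at most $\nu$ in (c).

## 6 Discussion and limitations

For the tasks covered by our positive results, the threshold on capacity is exact. Students of dimension below $k$ cannot fit to small error. Students of dimension $k$ that fit must generalize. Students of dimension $k+1$ can fit exactly and still fail. The parameter count, norm and smoothness of the student play no role.

The training tokens must vary continuously, although test tokens may come from a finite subset. Certifying worst-case error from finitely many examples requires further information about the student, such as a modulus of continuity on short inputs. The length in Theorem 5 comes from compactness and is not explicit. Softmax transformers, whose memory grows with the input, are not covered in general.

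We also do not analyze optimization. For wide networks, Theorem 1 reduces length generalization to fitting short sequences and satisfying Assumption 2 with small $\eta$. Whether gradient descent, alone or with a rank penalty, produces such networks remains open.

## Appendix A. Proof of Lemma 1

Through the exponential map, we may assume that $\mathcal B$ is the Euclidean ball of radius $r$ about $0$ and that

$$\sigma(a)=\sigma(b)\ \Longrightarrow\ \|a-b\|<r/2.\tag{11}$$

In particular, $\sigma(0)\notin\sigma(\partial\mathcal B)$. The set $Q\setminus\sigma(\partial\mathcal B)$ is open, and so are its path components.

We use homology with coefficients in $\mathbb Z/2$, and the following consequence of Hatcher (2002, Lemma 3.27). *If $P$ is a compact subset of a $k$-manifold $Q$, a class in $H_k(Q,Q\setminus P)$ is zero whenever its image in $H_k(Q,Q\setminus\{y\})$ is zero for every $y\in P$.*

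For $y\notin\sigma(\partial\mathcal B)$, let $\deg(y)$ be the image under $\sigma$ of the fundamental class $[\mathcal B,\partial\mathcal B]$ in $H_k(Q,Q\setminus\{y\})\cong\mathbb Z/2$. This degree is zero when $y\notin\sigma(\mathcal B)$. It is also locally constant. Indeed, for a small closed coordinate ball $V$ disjoint from $\sigma(\partial\mathcal B)$, the map $H_k(Q,Q\setminus V)\to H_k(Q,Q\setminus\{y\})$ is an isomorphism for every $y\in V$. It therefore suffices to prove that $\deg(\sigma(0))=1$.

By (11), each point $\sigma(a)$ has a relatively compact open neighborhood disjoint from the compact set $\sigma(\{b\in\mathcal B:\|b-a\|\ge r/2\})$. Choose finitely many of these, $V_1,\dots,V_N$, covering $\sigma(\mathcal B)$, with associated points $a_1,\dots,a_N$. Put $V_0=Q\setminus\sigma(\mathcal B)$ and choose any $a_0\ne0$. Take a partition of unity $\chi_0,\dots,\chi_N$ subordinate to this cover of $Q$, and define

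$$\psi(y)=\sum_{i=0}^N\chi_i(y)a_i\in\mathbb R^k.$$

Then $\|\psi(\sigma(a))-a\|<r/2$ for all $a\in\mathcal B$. The set $P=\psi^{-1}(0)$ is closed and contained in $V_1\cup\dots\cup V_N$, so it is compact. It is disjoint from $\sigma(\partial\mathcal B)$.

As a map of pairs $(\mathcal B,\partial\mathcal B)\to(\mathbb R^k,\mathbb R^k\setminus\{0\})$, the composition $\psi\circ\sigma$ is homotopic to the inclusion along straight lines. It is therefore nonzero on the fundamental class. It factors through $(Q,Q\setminus P)$, so $\sigma_*[\mathcal B,\partial\mathcal B]\ne0$ in $H_k(Q,Q\setminus P)$. By the quoted fact, some $y\in P$ has $\deg(y)=1$.

This point equals $\sigma(a)$ for some $a$, and $\psi(y)=0$ gives $\|a\|<r/2$. Every point of the segment from $0$ to $a$ is at distance greater than $r/2$ from $\partial\mathcal B$. By (11), the image of that segment avoids $\sigma(\partial\mathcal B)$. Hence $\deg(\sigma(0))=\deg(y)=1$. ∎
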